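\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\title{Order Barriers for the Time Discretization of\\ Optimal Transport on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
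We study how accurately Maas' transportation distance on a graph can be
computed with $N$ time steps. We consider the scheme of Erbar, Rumpf, Schmitzer
and Simon and its extension to nonuniform meshes and to polynomials of any
fixed degree $k$ with Gauss quadrature. For every mesh with steps at most
$\frac12$, the worst relative error over all graphs and all boundary data is
determined up to a factor that depends only on $k$. On uniform meshes it is of
order $1/N$, whatever the degree. Grading the mesh reduces it to
$N^{-4k/(2k+1)}$, which is $N^{-4/3}$ for the original scheme. This order is a
barrier: for two Dirac masses at the ends of a chain graph whose length is
polynomial in $N$, no mesh with $N$ steps does better, even if it is adapted to
the solution. If the degree is allowed to grow, the worst relative error is
still at least of order $(kN)^{-2}$.
\end{abstract}

\section{Introduction}

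The Benamou--Brenier formula \cite{BB00} expresses the quadratic Wasserstein
distance as the least action of a curve of measures. Its counterpart on a
finite graph, in which the mass on an edge is a mean of the densities at the
two end nodes, defines a distance $\W$ \cite{Ma11,Mi11,CHLZ12}. For the
logarithmic mean, reversible Markov chains are gradient flows of the entropy
with respect to $\W$. The distance also supports a theory of discrete Ricci
curvature \cite{EM12}, and on fine lattices it approximates the Wasserstein
distance \cite{GM13}.

To compute $\W$ one has to discretize time. Erbar, Rumpf, Schmitzer and Simon
\cite{ERSS} use piecewise affine densities and piecewise constant momenta on a
uniform mesh, and evaluate the action at the midpoints. The same staggering is
used on continuous domains \cite{PPO14}. For a fixed graph they prove
$\Gamma$-convergence of the action and subsequential convergence of
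minimizers, without stating a rate. Recent applications of the scheme rely on
this qualitative result \cite{GeMu26}. For graphs coming from suitable finite
volume meshes, Lavenant \cite{La21} proved convergence under arbitrary joint
refinement in space and time, again without a rate. First order estimates for
staggered schemes on continuous domains are known when the solution is smooth
and strictly positive \cite{CCWW22,NT21}. For arbitrary measures on a torus,
Ishida and Lavenant \cite{IL26} obtained the order $\frac12$ for a different
scheme, based on the dual problem. High order elements have been used in
computations \cite{FLOL23}.

The midpoint rule is formally of second order. One might therefore hope that a
well chosen mesh gives second order on all graphs, and that polynomials of
higher degree give more. Since the graphs of interest are large, we ask for the
accuracy that can be guaranteed independently of the graph.

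\subsubsection*{Contribution}
We answer this question for Galerkin schemes of fixed degree $k\ge1$ with Gauss
quadrature. The scheme of \cite{ERSS} is the case $k=1$ on a uniform mesh. To
each mesh $\T$ with steps at most $\frac12$ we associate an explicit number
$\eps_k(\T)$, and we show that the time discrete distance $\W_\T$ satisfies
\[
 c\,\eps_k(\T)\ \le\ \sup\Big|\frac{\W_\T^2}{\W^2}-1\Big|\ \le\ C\,\eps_k(\T).
\]
The supremum is over all graphs and all pairs of distinct probability
densities, which may vanish. The constants depend only on $k$, and not on the
mean. For $N$ steps this gives the following worst-case orders, each with a
matching upper and lower bound.
\begin{center}
\begin{tabular}{l|ccc}
 & formal order & uniform mesh & best mesh\\ \hline
 $k=1$ & $N^{-2}$ & $N^{-1}$ & $N^{-4/3}$\\
 fixed $k\ge1$ & $N^{-2k}$ & $N^{-1}$ & $N^{-4k/(2k+1)}$
\end{tabular}
\end{center}
The lower bounds come from a test case of \cite[Section~5]{ERSS}, the transport
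of a Dirac mass along a chain graph. The length of the chain grows with $N$. We
make no claim about the optimal order for one fixed graph as $N\to\infty$, or
about rates for the geodesics themselves.

Heuristically, the exponent arises as follows. A scheme of order $2k$ for the
advection equation turns a moving Dirac mass into an oscillating wave packet of
width at least $N^{-2k/(2k+1)}$. This length is classical in the theory of
difference schemes \cite{BTW75}. A transport path has to be nonnegative, so it
must spread to this width and contract again, and the extra action is the
square of the width. The conflict between positivity and order is familiar from
the barriers of Godunov \cite{Go59} and of Bolley and Crouzeix \cite{BC78}.
Here the variational problem restores positivity, and we determine the cost.

\subsubsection*{Organization}
Section~\ref{sec:graphs} fixes the notation. Section~\ref{sec:disc} introduces
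the schemes and states the results. The error bound for arbitrary graphs is
proved in Section~\ref{sec:upper}, and the lower bounds on chain graphs in
Section~\ref{sec:lower}.

\section{Optimal transport on graphs}\label{sec:graphs}

We recall the setting of \cite{ERSS} and isolate the two properties of the
action on which the error bound rests.

\subsection{The transportation distance}
Let $Q$ be the rate matrix of an irreducible Markov chain on a finite set $\X$,
with $Q(x,x)=0$. We assume detailed balance, $\pi(x)Q(x,y)=\pi(y)Q(y,x)$, where
$\sum_x\pi(x)=1$, and refer to these data as a \emph{graph}. Without an
argument, $\pi$ denotes the usual constant. Let $\Pc(\X)$ be the set of
$\rho:\X\to[0,\infty)$ with $\sum_x\rho(x)\pi(x)=1$. For
$m\in\R^{\X\times\X}$ put
\[
 (\dv m)(x)=\frac12\sum_yQ(x,y)\big(m(y,x)-m(x,y)\big).
\]
A mean $\theta:[0,\infty)^2\to[0,\infty)$ is \emph{admissible} if it is
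continuous, concave, symmetric, 1-homogeneous, nondecreasing in each variable
and smooth on $(0,\infty)^2$, with $\theta(a,a)=a$ and $\theta(a,0)=0$.
Examples are the logarithmic and the geometric mean. Every admissible mean
satisfies $\min\{a,b\}\le\theta(a,b)\le\frac{a+b}2$.

\begin{Definition}[Action and distance]
For $\rho\in\R^\X$ with $\rho\ge0$ let
\[
 A(\rho,m)=\frac12\sum_{x,y:\,Q(x,y)>0}
 \frac{m(x,y)^2}{\theta(\rho(x),\rho(y))}\,Q(x,y)\,\pi(x),
\]
and let $A(\rho,m)=\infty$ for all other $\rho$. Here and below $0/0=0$ and
$a/0=\infty$ for $a>0$. For $\rho_A,\rho_B\in\Pc(\X)$ set
\[
 \W(\rho_A,\rho_B)^2=\inf\int_0^1A(\rho(s),m(s))\dd s .
\]
The infimum is over absolutely continuous $\rho$ and integrable $m$ with
$\dot\rho+\dv m=0$, $\rho(0)=\rho_A$ and $\rho(1)=\rho_B$.
\end{Definition}

We usually omit the arguments of $\W$. By \cite[Theorem~3.2]{EM12} the infimum
is attained by a path with $A(\rho(s),m(s))=\W^2$ for almost every $s$.

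\subsection{Mixing and reparametrization}
The function $A$ is convex, lower semicontinuous and 1-homogeneous, hence
subadditive, also for integrals. It is 2-homogeneous in $m$. This gives the
\emph{mixing inequality}
\begin{equation}\label{eq:mix}
 A\Big(\rho_*+\int a(s)\rho(s)\dd\nu(s),\ \int b(s)m(s)\dd\nu(s)\Big)
 \le\int\frac{b(s)^2}{a(s)}\,A(\rho(s),m(s))\dd\nu(s).
\end{equation}
Here $\nu$ is a nonnegative measure, $A(\rho(s),m(s))$ is finite $\nu$-almost
everywhere, $\rho_*\ge0$, $a\ge0$, and $b=0$ wherever $a=0$.

Next, let $(\rho,m)$ solve the continuity equation on a compact interval $J$
and connect $\rho_A$ to $\rho_B$. Let $v:J\to[1,\infty)$ be integrable. Taking
the normalized primitive of $v$ as the new time variable shows that
\begin{equation}\label{eq:repar}
 \W^2\le\int_Jv(s)\dd s\ \int_J\frac{A(\rho(s),m(s))}{v(s)}\dd s .
\end{equation}

\section{Discretization}\label{sec:disc}

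Throughout, $k\ge1$ is the polynomial degree, and
\[
 p=2k+1,\qquad \alpha=2-\frac2p=\frac{4k}{2k+1}.
\]
Unless indicated otherwise, $c,C,C_0,C_1$ are positive constants that depend
only on $k$.

\subsection{Galerkin discretization on general meshes}
A mesh $\T$ consists of nodes $0=t_0<\dots<t_N=1$. Its steps are the intervals
$I_i=[t_{i-1},t_i]$, of length $\tau_i$. Let $V_\T$ be the space of continuous
functions that are polynomials of degree at most $k$ on each step. Let $\omega$
be the discrete probability measure on $[0,1]$ given by the $k$-point Gauss
rule on each step. Its atoms, the \emph{Gauss points}, are
$t_{i-1}+r_n\tau_i$ with $0<r_1<\dots<r_k<1$. It integrates piecewise
polynomials of degree at most $2k-1$ exactly.

\begin{Definition}[Time discrete distance]
A \emph{discrete path} from $\rho_A$ to $\rho_B$ is a pair $(\rho_\T,m_\T)$
such that the components of $\rho_\T$ lie in $V_\T$, those of $m_\T$ are
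polynomials of degree at most $k-1$ on each step, and
\[
 \dot\rho_\T+\dv m_\T=0,\qquad\rho_\T(0)=\rho_A,\qquad\rho_\T(1)=\rho_B .
\]
Its action is $\Ac_\T(\rho_\T,m_\T)=\int A(\rho_\T(t),m_\T(t))\dd\omega(t)$.
The infimum of $\Ac_\T$ over all discrete paths is denoted by $\W_\T^2$.
\end{Definition}

For $k=1$ and $\tau_i=h$ this is the distance $\W_h$ of \cite{ERSS}. As there,
finite action forces $\rho_\T\ge0$ only at the Gauss points.

\begin{Definition}[Dispersion of a mesh]
For an interval $J$ let $\delta(J)=\big(\sum_{I_i\subset J}\tau_i^p\big)^{1/p}$,
and put
\[
 \eps_k(\T)=\int_0^\infty\frac{\delta([0,r])^2+\delta([1-r,1])^2}{r^2}\dd r .
\]
\end{Definition}

Note that $\delta(J)$ is at most the length of $J$.

\subsection{Sharp error bounds}
The \emph{chain of length $M\ge2$} is the graph $\X=\{0,\dots,M\}$ with
$Q(x,x\pm1)=\frac12$ for $0<x<M$, with $Q(0,1)=Q(M,M-1)=1$, and with no other
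edges. On the chain, $\rho_A$ and $\rho_B$ are always the densities of the
Dirac masses at $0$ and at $M$.

\begin{Theorem}[Worst-case error of an arbitrary mesh]\label{thm:main}
There are $c,C>0$, depending only on $k$, such that the following holds for
every admissible mean and every mesh with $\max_i\tau_i\le\frac12$.
\begin{enumerate}
\item[(i)] For every graph and all $\rho_A,\rho_B\in\Pc(\X)$,
\[
 \big(1+C\eps_k(\T)\big)^{-1}\W^2\le\W_\T^2\le\big(1+C\eps_k(\T)\big)\W^2 .
\]
\item[(ii)] On the chain of length $M$,
\[
 \liminf_{M\to\infty}\ \W_\T^2/\W^2\ge1+c\,\eps_k(\T).
\]
\end{enumerate}
\end{Theorem}

Some restriction on the steps is needed in (i), since $\W_\T=\infty$ on the
chain when $k=N=1$.

\begin{Corollary}[Uniform and graded meshes]\label{cor:graded}
Let $N$ be even, $\gamma\ge1$, and $t_i=1-t_{N-i}=\frac12(2i/N)^\gamma$ for
$i\le N/2$. Up to factors depending only on $k$ and $\gamma$, the supremum of
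$|\W_\T^2/\W^2-1|$ over all graphs and all $\rho_A\ne\rho_B$ is
\[
 N^{-\gamma}\ \text{ if }\gamma<\alpha,\qquad
 N^{-\alpha}\log N\ \text{ if }\gamma=\alpha,\qquad
 N^{-\alpha}\ \text{ if }\gamma>\alpha .
\]
\end{Corollary}

\begin{proof}
For $1\le n\le N/2$ we have $\tau_n\asymp N^{-\gamma}n^{\gamma-1}$, and hence
$\delta([0,t_n])\asymp t_n\,n^{-\alpha/2}$. Splitting the integral at
$r=\frac12$ gives
$\eps_k(\T)\asymp N^{-\alpha}+N^{-\gamma}\sum_{1\le n<N/2}n^{\gamma-1-\alpha}$.
Now apply Theorem~\ref{thm:main}.
\end{proof}

The uniform mesh is the case $\gamma=1<\alpha$, and $\gamma=2$ gives the order
$\alpha$ for every $k$. In the next theorem the graph and the data are fixed
before the mesh is chosen, so it also covers adaptive meshes.

\begin{Theorem}[Order barrier]\label{thm:barrier}
Let $\theta$ be admissible. There are $c=c(k)>0$ and $C_*=C_*(k,\theta)$ such
that, for $N\ge2$ and $M\ge C_*N^\alpha\log N$, on the chain of length $M$
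every mesh with at most $N$ steps satisfies
\[
 \W_\T^2\ge\big(1+cN^{-\alpha}\big)\W^2 .
\]
\end{Theorem}

Finally, letting the degree grow cannot give more than second order in the
number $kN$ of quadrature points.

\begin{Proposition}[Barrier for all degrees]\label{prop:degree}
For every admissible mean, every $k$ and every mesh with $N$ steps, on the
chain of length $M$,
\[
 \liminf_{M\to\infty}\ \W_\T^2/\W^2\ge1+\frac{4}{\pi^2(kN+1)^2}.
\]
\end{Proposition}

\subsection{Gauss collocation}\label{sec:gauss}
The proofs use the following classical facts, see
\cite[Sections~IV.3--IV.5]{HW96}. With $\Lambda(r)=\prod_n(r-r_n)$, the
polynomial
\[
 P(r,\zeta)=\frac{\sum_{n=0}^k\zeta^{k-n}\Lambda^{(n)}(r)}
                 {\sum_{n=0}^k\zeta^{k-n}\Lambda^{(n)}(0)}
\]
in $r$ satisfies $P(0,\zeta)=1$, and $\partial_rP=\zeta P$ at $r_1,\dots,r_k$.
The denominator has degree exactly $k$, and its zeros have positive real part.
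The function $P(1,\cdot)$ is the $(k,k)$ Pad\'e approximant of the exponential.
It has modulus one on the imaginary axis and order exactly $2k$. Hence, for
real $\eta$,
\begin{equation}\label{eq:phase}
 P(1,\ii\eta)=e^{\ii(\eta+\phi(\eta))},\qquad
 \phi(\eta)=\beta\eta^p+O(\eta^{p+1})\ \text{ as }\eta\to0,\qquad
 |\eta+\phi(\eta)|\le k\pi .
\end{equation}
Here $\phi$ is real, $\beta=\beta(k)\ne0$, and $\phi'$ is a rational function
that is bounded on $\R$. The formula for $P$ also shows that
$S_r(\eta)=e^{-\ii r\eta}P(r,\ii\eta)$ and each of its $\eta$-derivatives are
bounded on $\R$, uniformly in $r\in[0,1]$, and that $S_r(0)=1$, $S_r'(0)=0$.

For a node $a<1$ and $\xi\in\R$, let $Y_a(\cdot,\xi)$ be the continuous
piecewise polynomial of degree at most $k$ on $[a,1]$ with
$Y_a(a,\xi)=e^{\ii\xi a}$ and $\partial_tY_a=\ii\xi Y_a$ at the Gauss points.
At $t=t_{n-1}+r\tau_n\in I_n\subset[a,1]$ it equals
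\begin{equation}\label{eq:Y}
 Y_a(t,\xi)=e^{\ii\xi t}\,S_r(\tau_n\xi)\,
 \exp\Big(\ii\sum_{I_i\subset[a,t_{n-1}]}\phi(\tau_i\xi)\Big).
\end{equation}

\section{Error bounds on arbitrary graphs}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}(i). We pass between discrete
and continuous paths by averaging against a kernel that depends on the discrete
time $t$ and the continuous time $s$. By \eqref{eq:mix} the loss in action is
controlled by the kernel alone, which is why the graph does not enter.

\subsection{Positive travelling profiles}
Let $H$ be the indicator function of $(0,\infty)$, and let
\[
 g_w(s)=\frac2\pi\,\frac{w^3}{(w^2+s^2)^2}.
\]
This is a probability density with variance $w^2$ and $|(\log g_w)'|\le2/w$.
The Fourier transform of $g_1$ is $\hat g(\xi)=(1+|\xi|)e^{-|\xi|}$. We show
that the collocation scheme transports $g_w$ with a small \emph{relative}
error once $w$ is a large multiple of $\delta(J)$.

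\begin{Lemma}[Travelling profile]\label{lem:profile}
There is $K=K(k)\ge1$ with the following property. Let $J=[a,b]$ be a union of
steps and let $w\ge K\delta(J)$. Then there is $F:J\times\R\to(0,1)$, smooth in
$s$ and with $F(\cdot,s)\in V_\T|_J$, such that for $\mu=\partial_sF$:
\begin{enumerate}
\item[(a)] $\mu(t,\cdot)$ is a probability density with mean $t$ for every
$t\in J$;
\item[(b)] $\partial_tF+\partial_sF=0$ at every Gauss point $t\in J$;
\item[(c)] $|\mu(t',s)-g_w(s-t)|\le10^{-3}g_w(s-t)$ whenever $t$ and $t'$ lie
in the same step of $J$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Define the real function
\[
 \mu(t,s)=\frac1{2\pi}\int_\R e^{-\ii\xi s}\,Y_a(t,\xi)\,\hat g(w\xi)\dd\xi .
\]
It belongs to $V_\T|_J$ as a function of $t$, and
$\partial_t\mu+\partial_s\mu=0$ at the Gauss points. Fix
$t=t_{n-1}+r\tau_n\in I_n\subset J$ and put $h_i=\tau_i/w$. By \eqref{eq:Y},
the Fourier transform of $u\mapsto w\mu(t,t+wu)$ is $Z\hat g$, where
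\[
 Z(\xi)=S_r(h_n\xi)\,e^{\ii\Phi(\xi)},\qquad
 \Phi(\xi)=\sum_{I_i\subset[a,t_{n-1}]}\phi(h_i\xi).
\]
We have $\sum_{I_i\subset J}h_i^p\le K^{-p}$. For $0\le l\le4$, the properties
of $\phi$ give $|\phi^{(l)}(\eta)|\le C|\eta|^{(p-l)_+}$ on $\R$. Therefore
\[
 |\Phi^{(l)}(\xi)|\le C\sum_{I_i\subset J}h_i^{\max\{l,p\}}|\xi|^{(p-l)_+}
 \le CK^{-1}(1+|\xi|)^p .
\]
Since also $h_n\le1/K$, it follows that
$|(Z-1)^{(l)}(\xi)|\le CK^{-1}(1+|\xi|)^{4p}$ for $0\le l\le4$.

The function $\hat g$ is of class $C^2$. It is smooth on both closed half
lines, with exponentially decaying derivatives. As $Z(0)=1$, the product
$(Z-1)\hat g$ is of class $C^3$. So it lies in $W^{4,1}(\R)$, with norm at most
$C/K$. Fourier inversion gives
\[
 |w\mu(t,t+wu)-g_1(u)|\le CK^{-1}(1+u^4)^{-1}\le CK^{-1}g_1(u).
\]
A shift by at most $\tau_n\le w/K$ changes $g_w$ by a factor of at most
$e^{2/K}$. Hence (c) holds for large $K$, and in particular $\mu>0$. Property
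(a) follows from $Z(0)=1$ and $Z'(0)=0$. Finally put
$F(t,s)=\int_{-\infty}^s\mu(t,u)\dd u$. Integrating the equation for $\mu$
gives (b).
\end{proof}

By (c) and the explicit form of $g_w$, for all $t\in J$ and $s\in\R$,
\begin{gather}
 |F(t,s)-H(s-t)|\le C(w+|s-t|)\,\mu(t,s),\qquad
 \int_\R(w+|s-t|)^2\mu(t,s)\dd s\le Cw^2,\label{eq:tails}\\
 w\,\mu(t,s)\le C\min\{F(t,s),\,1-F(t,s)\}.\label{eq:hazard}
\end{gather}

\subsection{A coarse partition}
The profiles have to be narrow near $t=0$ and $t=1$. We therefore use a
different width on each of a family of roughly dyadic blocks.

\begin{Lemma}[Blocks and widths]\label{lem:blocks}
Let $\max_i\tau_i\le\frac12$. There are nodes $0=a_0<\dots<a_L=1$ with $L\ge2$,
and numbers $d_1,\dots,d_L$, with the following properties, where
$J_l=[a_{l-1},a_l]$ and $\sigma_l=a_l-a_{l-1}$:
\[
 \frac{\sigma_{l+1}}{\sigma_l},\ \frac{d_{l+1}}{d_l}\in\Big[\frac14,4\Big],\qquad
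 \delta(J_l)\le d_l\le\sigma_l,\qquad d_1=\sigma_1,\quad d_L=\sigma_L,\qquad
 \sum_{l=1}^L\frac{d_l^2}{\sigma_l}\le C\eps_k(\T).
\]
\end{Lemma}

\begin{proof}
Write $\eps=\eps_k(\T)$. If $\eps>\frac1{128}$, take $L=2$, a node
$a_1\in[\frac14,\frac34]$, and $d_l=\sigma_l$.

Otherwise choose $n\ge2$ with $32\eps\le2^{-n}<64\eps$. Let
$r\in\{2^{-n},\dots,\frac14,\frac12\}$, and let $I_i$ be a step containing $r$.
Since $\delta([0,u])\ge\tau_i$ for $u\ge t_i$, we have
$\tau_i^2\le\eps t_i\le r(r+\tau_i)/32$, so $\tau_i\le r/5$. Thus there is a
node within distance $r/10$ of $r$. By symmetry there is one within distance
$r/10$ of $1-r$. Let $a_1,\dots,a_{L-1}$ be such nodes, one for each of the
points $2^{-n},\dots,\frac14,\frac12,\frac34,\dots,1-2^{-n}$.

The two outer blocks have lengths between $0.9\cdot2^{-n}$ and
$1.1\cdot2^{-n}$. The blocks corresponding to $[r,2r]$ and $[1-2r,1-r]$ have
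lengths between $0.7r$ and $1.3r$. Hence adjacent lengths differ by a factor of
at most $2.6/0.7<4$. The block $J_l$ corresponding to $[r,2r]$ lies in
$[0,4r]$, so
\[
 \frac{\delta(J_l)^2}{\sigma_l}\le C\int_{4r}^{8r}\frac{\delta([0,u])^2}{u^2}\dd u ,
\]
and symmetrically in the right half. Put $\hat\delta_l=\delta(J_l)$ for
$1<l<L$, and $\hat\delta_l=\sigma_l$ for $l\in\{1,L\}$. We have shown that
$\sum_l\hat\delta_l^2/\sigma_l\le C\eps$.

Finally let $d_l=\max_{l'}4^{-|l-l'|}\hat\delta_{l'}$. Since
$\hat\delta_{l'}\le\sigma_{l'}\le4^{|l-l'|}\sigma_l$, we have
$\hat\delta_l\le d_l\le\sigma_l$ and
$d_l^2/\sigma_l\le\sum_{l'}4^{-|l-l'|}\hat\delta_{l'}^2/\sigma_{l'}$. Summing
over $l$ completes the proof.
\end{proof}

For the rest of this section we fix these blocks. We add two exterior blocks
$J_0=[a_{-1},0]$ and $J_{L+1}=[1,a_{L+1}]$, of lengths $\sigma_0=\sigma_1$ and
$\sigma_{L+1}=\sigma_L$, and we put $d_0=d_1$. For $0\le l\le L$ define
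\[
 e_l=\frac{d_l^2}{\sigma_l^2},\qquad w_l=5Kd_l,\qquad
 \hat J_l=[a_{l-1},a_{l+1}]\cap[0,1].
\]
Then $e_0=e_1=e_L=1$ and
\begin{equation}\label{eq:budget}
 \sum_{l=0}^L\sigma_le_l\le C\eps_k(\T).
\end{equation}
Since $\delta(\hat J_l)\le5d_l$, Lemma~\ref{lem:profile} provides a profile
$F_l$ of width $w_l$ on $\hat J_l$. We write $\mu_l=\partial_sF_l$.

\subsection{From a geodesic to a discrete path}

\begin{Proposition}\label{prop:up}
If $\max_i\tau_i\le\frac12$, then $\W_\T^2\le(1+C\eps_k(\T))\W^2$.
\end{Proposition}

\begin{proof}
We construct $F:[0,1]\times\R\to\R$ with $F(\cdot,s)\in V_\T$ such that every
$F(t,\cdot)$ is the distribution function of a probability measure, and
\[
 F(0,s)=H(s),\qquad F(a_l,s)=F_l(a_l,s)\ \ (0<l<L),\qquad F(1,s)=H(s-1).
\]
Let $\mu(t,\cdot)$ be the density of the absolutely continuous part of this
measure, and let $j=-\partial_tF$. We shall prove that at each Gauss point
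$t\in J_l$ we have $\mu>0$ and
\begin{equation}\label{eq:cost}
 \int_\R\frac{j(t,s)^2}{\mu(t,s)}\dd s\le1+Ce_l .
\end{equation}

\emph{Inner blocks:}
Let $1<l<L$ and $\lambda(t)=(t-a_{l-1})/\sigma_l$. On a step $I_i\subset J_l$
put $D_i(s)=F_l(t_i,s)-F_{l-1}(t_i,s)$ and
\[
 F(t,s)=\big(1-\lambda(t_{i-1})\big)F_{l-1}(t,s)+\lambda(t_{i-1})F_l(t,s)
 +\frac{t-t_{i-1}}{\sigma_l}\,D_i(s).
\]
At both ends of the step this equals $(1-\lambda)F_{l-1}+\lambda F_l$, so $F$
is continuous in $t$. Let $g^-=g_{w_{l-1}}(s-t)$, $g^+=g_{w_l}(s-t)$ and
$g=\min\{g^-,g^+\}$. The two widths differ by a factor of at most $4$, so
$g^-+g^+\le65g$. By Lemma~\ref{lem:profile}(c), for all $t\in I_i$,
\[
 \mu\ge(1-\lambda(t))g^-+\lambda(t)g^+-2\cdot10^{-3}(g^-+g^+)\ge g/2 .
\]
At a Gauss point, Lemma~\ref{lem:profile}(b) gives
\[
 j-\mu=-\sigma_l^{-1}\big(D_i+(t-t_{i-1})D_i'\big).
\]
This function has integral zero, because $\mu_{l-1}(t_i,\cdot)$ and
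$\mu_l(t_i,\cdot)$ have the same mass and the same mean. By \eqref{eq:tails},
Lemma~\ref{lem:profile}(c) and $\tau_i\le w_l$, its modulus is at most
$C\sigma_l^{-1}(w_l+|s-t|)g$. Therefore
\[
 \int\frac{j^2}\mu\dd s=1+\int\frac{(j-\mu)^2}\mu\dd s\le1+C\frac{w_l^2}{\sigma_l^2},
\]
which is \eqref{eq:cost}.

\emph{Outer blocks:}
Here we mix quadratically in time, as in \cite[Proposition~3.3]{ERSS}. On $J_1$
let $\lambda$ be the piecewise affine interpolant of $(t/\sigma_1)^2$, and put
\[
 F(t,s)=(1-\lambda(t))H(s)+\lambda(t)F_1(a_1,s).
\]
At a Gauss point of $I_i\subset J_1$ we have
$0\le\dot\lambda\le2t_i/\sigma_1^2$ and $\lambda\ge r_1t_i^2/\sigma_1^2$. Hence
$\dot\lambda^2/\lambda\le C\sigma_1^{-2}$. Since $w_1=5K\sigma_1$, we have
$\mu_1(a_1,\cdot)\ge c/\sigma_1$ on $[0,a_1]$. Outside this interval
$H(s)=H(s-a_1)$ and \eqref{eq:tails} applies. It follows that
\[
 \int\frac{j^2}\mu\dd s=\frac{\dot\lambda^2}{\lambda}
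 \int\frac{(F_1(a_1,s)-H(s))^2}{\mu_1(a_1,s)}\dd s\le C=Ce_1 .
\]
On $J_L$ we mix $H(s-1)$ and $F_{L-1}(a_{L-1},s)$ in the same way, with the
interpolant of $((1-t)/\sigma_L)^2$. The same estimate holds because $w_{L-1}$
is comparable to $\sigma_L$.

\emph{Averaging the geodesic:}
Let $(\rho,m)$ be a minimizer with $A(\rho,m)=\W^2$ almost everywhere. Extend
$\rho$ to $\R$ by constants and $m$ by zero, and define
\[
 \rho_\T(t)=\int_\R\rho(s)\,F(t,\mathrm ds)=\rho_B-\int_0^1F(t,s)\dot\rho(s)\dd s,
 \qquad m_\T(t)=\int_\R j(t,s)\,m(s)\dd s .
\]
This is a discrete path from $\rho_A$ to $\rho_B$. We apply \eqref{eq:mix},
where $\rho_*$ is the contribution of the atom, if there is one. Together with
\eqref{eq:cost} this gives $A(\rho_\T(t),m_\T(t))\le(1+Ce_l)\W^2$ at the Gauss
points of $J_l$. Since $\omega(J_l)=\sigma_l$, the claim follows from
\eqref{eq:budget}.
\end{proof}

\subsection{From a discrete path to a continuous path}
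A discrete path may be negative between the Gauss points, and its speed need
not be constant. The first difficulty is removed by the exactness of the
quadrature, and the second by the weight in \eqref{eq:repar}.

\begin{Proposition}\label{prop:down}
If $\max_i\tau_i\le\frac12$, then $\W^2\le(1+C\eps_k(\T))\W_\T^2$.
\end{Proposition}

\begin{proof}
\emph{Construction of the kernel:}
This time the profiles are glued in the variable $s$. We use a partition of
unity by squares, as in the IMS localization formula \cite{CFKS87}. Define
$\chi_{-1},\dots,\chi_{L+1}$ on $[a_{-1},a_{L+1}]$ as follows. On $J_l$, for
$0\le l\le L+1$, let
\[
 \chi_l(s)=\sin^2\Big(\frac\pi2\,\frac{s-a_{l-1}}{\sigma_l}\Big),\qquad
 \chi_{l-1}=1-\chi_l,
\]
and let all the others vanish. For $0\le l\le L$ the extension of $\chi_l$ by
zero is of class $C^{1,1}(\R)$, and
\begin{equation}\label{eq:chi}
 |\chi_l''|+(\chi_l')^2/\chi_l\le C\sigma_l^{-2}.
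\end{equation}

We extend each $F_l$ to all $t\in[0,1]$. If $a_{l+1}<1$, we interpolate
affinely in $t$ from $F_l(a_{l+1},s)$ to $0$ on the step following $a_{l+1}$,
and put $F_l=0$ afterwards. If $a_{l-1}>0$, we interpolate affinely from $1$ to
$F_l(a_{l-1},s)$ on the step preceding $a_{l-1}$, and put $F_l=1$ before. We
call these the \emph{transition steps} of $F_l$. They lie in $J_{l+2}$ and
$J_{l-1}$, so their lengths are at most $16d_l\le4w_l$. The function
$j_l=-\partial_tF_l$ is positive at the Gauss points of $\hat J_l$ and of the
transition steps, and zero at all other Gauss points.

With $F_{-1}=0$ and $F_{L+1}=1$, let
\[
 F(t,s)=\sum_{l=-1}^{L+1}\chi_l(s)F_l(t,s)\in[0,1].
\]
Then $F(t,a_{-1})=0$ and $F(t,a_{L+1})=1$. Since $\sum_l\chi_l'=0$, at every
Gauss point $t$ we have
\[
 -\partial_tF=\sum_{l=0}^L\chi_lj_l,\qquad
 \partial_sF=\sum_{l=0}^Lb_l,\qquad
 b_l:=\chi_l\,\partial_sF_l+\chi_l'\,\big(F_l-H(s-t)\big).
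\]
The terms $l=-1$ and $l=L+1$ drop out because in both cases $F_l=H(s-t)$ on the
support of $\chi_l$.

\emph{Cost of one profile:}
Let $q_l=b_l^2/(\chi_lj_l)$. We claim that at every Gauss point $t$,
\begin{equation}\label{eq:ql}
 \int q_l(t,s)\dd s\le\chi_l(t)+C_0e_l .
\end{equation}
For any $t\in\hat J_l$, integration by parts gives
$\int\chi_l'(F_l-H(s-t))\dd s=\chi_l(t)-\int\chi_l\mu_l\dd s$. Hence
\begin{equation}\label{eq:ims}
 \int\frac{b_l^2}{\chi_l\mu_l}\dd s
 =2\chi_l(t)-\int\chi_l\mu_l\dd s
 +\int\frac{(\chi_l')^2}{\chi_l}\,\frac{(F_l-H(s-t))^2}{\mu_l}\dd s
 \le\chi_l(t)+Ce_l .
\end{equation}
For the inequality we expand $\chi_l$ to first order at $t$, use that
$\mu_l(t,\cdot)$ has mean $t$, and apply \eqref{eq:tails} and \eqref{eq:chi}.
At the Gauss points of $\hat J_l$ we have $j_l=\mu_l$, so \eqref{eq:ql} holds
there.

Now let $t$ lie in a transition step, and let $a\in\{a_{l-1},a_{l+1}\}$ be the
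adjacent endpoint of $\hat J_l$. Then $b_l(t,\cdot)$ is $b_l(a,\cdot)$
multiplied by a number in $[0,1]$. Moreover $j_l(t,\cdot)\ge c\,\mu_l(a,\cdot)$,
by \eqref{eq:hazard} and the bound on the length of the step. As $\chi_l(a)=0$,
the estimate \eqref{eq:ims} at the point $a$ gives $\int q_l\dd s\le Ce_l$. At
all remaining Gauss points $b_l=0$. This proves \eqref{eq:ql}. It also shows
that $b_l=0$ wherever $\chi_lj_l=0$, since $\chi_l'$ vanishes wherever $\chi_l$
does.

\emph{Choice of the weight:}
Put $e_l=0$ for $l\notin\{0,\dots,L\}$, and let
$v=1+C_0\sum_{|l-n|\le4}e_l$ on $J_n$, for $0\le n\le L+1$. Adjacent blocks
have comparable lengths, so \eqref{eq:budget} yields
\begin{equation}\label{eq:v}
 \int_{a_{-1}}^{a_{L+1}}v\dd s\le1+\sigma_0+\sigma_{L+1}+C\sum_{l=0}^L\sigma_le_l
 \le1+C\eps_k(\T).
\end{equation}
Let $q=\sum_lq_l$, and let $t\in J_n$ be a Gauss point. Only the indices
$n-2\le l\le n+1$ contribute to $q(t,\cdot)$, which is therefore supported in
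the blocks $J_{n'}$ with $|n'-n|\le2$. On these blocks
$v\ge1+C_0\sum_{l=n-2}^{n+1}e_l$. By \eqref{eq:ql},
\begin{equation}\label{eq:qv}
 \int\frac{q(t,s)}{v(s)}\dd s\le1 .
\end{equation}

\emph{Averaging the discrete path:}
Let $(\rho_\T,m_\T)$ be a discrete path of finite action. For
$s\in[a_{-1},a_{L+1}]$ define
\[
 \rho(s)=\rho_A+\int_0^1F(t,s)\,\dot\rho_\T(t)\dd t,\qquad
 m(s)=\int_0^1\partial_sF(t,s)\,m_\T(t)\dd t .
\]
This pair solves the continuity equation and connects $\rho_A$ to $\rho_B$. We
integrate by parts in the first formula. Both $\partial_tF\,\rho_\T$ and
$\partial_sF\,m_\T$ are piecewise polynomials of degree at most $2k-1$ in $t$,
so
\[
 \rho(s)=(1-F(0,s))\rho_A+F(1,s)\rho_B+\sum_{l=0}^L\int\chi_lj_l\,\rho_\T\dd\omega,
 \qquad m(s)=\sum_{l=0}^L\int b_l\,m_\T\dd\omega .
\]
Now \eqref{eq:mix} gives
$A(\rho(s),m(s))\le\int q(t,s)A(\rho_\T(t),m_\T(t))\dd\omega(t)$. By
\eqref{eq:qv} we obtain $\int A(\rho,m)/v\dd s\le\Ac_\T(\rho_\T,m_\T)$. The
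claim follows from \eqref{eq:repar} and \eqref{eq:v}.
\end{proof}

Propositions~\ref{prop:up} and~\ref{prop:down} prove
Theorem~\ref{thm:main}(i).

\begin{Remark}[Nonnegativity at all times]
The path constructed in Proposition~\ref{prop:up} is nonnegative for every
$t\in[0,1]$. Imposing this as a constraint, as is done for $k=1$ in
\cite{La21,NT21}, can only increase $\W_\T$. All results of
Section~\ref{sec:disc} therefore hold for that variant as well.
\end{Remark}

\section{Lower bounds on chain graphs}\label{sec:lower}

We compare both $\W^2$ and $\W_\T^2$ with $2M^2$. On the chain,
$\pi(x)=\frac1M$ for $0<x<M$, $\pi(0)=\pi(M)=\frac1{2M}$, and
$\pi(x)Q(x,y)=\frac1{2M}$ on every edge. For a solution $(\rho,m)$ of the
continuity equation that starts at $\rho_A$, and for $0\le x<M$, put
\[
 \nu_x=\frac{\rho(x)+\rho(x+1)}{2M},\qquad
 j_x=\frac{m(x+1,x)-m(x,x+1)}{4M^2}.
\]
Then $\sum_x\nu_x=1$, and the continuity equation says that for all functions
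$f$ on $\X$,
\begin{equation}\label{eq:ce}
 \frac{\mathrm d}{\mathrm dt}\sum_{x=0}^Mf(x)\rho(x)\pi(x)
 =M\sum_{x=0}^{M-1}\big(f(x+1)-f(x)\big)j_x .
\end{equation}
For $\rho\ge0$ we have
\begin{equation}\label{eq:Achain}
 A(\rho,m)\ge2M^3\sum_x\frac{j_x^2}{\theta(\rho(x),\rho(x+1))}
 \ge2M^2\sum_x\frac{j_x^2}{\nu_x}.
\end{equation}
The first inequality is an equality if $m$ is antisymmetric.

\subsection{The time continuous distance}

\begin{Lemma}\label{lem:W}
On the chain, $\W^2\le2M^2\big(1+C_\theta\frac{\log M}M\big)$, where $C_\theta$
depends only on $\theta$.
\end{Lemma}

\begin{proof}
We use the binomial interpolation, cf.\ \cite{HJ16}. Let
$B_{M,x}=\binom Mxt^x(1-t)^{M-x}$. Then $\rho(t,x)\pi(x)=B_{M,x}$ and
$j_x=B_{M-1,x}$ satisfy \eqref{eq:ce}. Choose $m$ antisymmetric. Since
$\rho(t,x)\ge MB_{M,x}$,
\[
 A(\rho(t),m(t))\le2M^2\,\mathbb E\,\theta^*(a,b),\qquad
 a=\frac{M-X}{M(1-t)},\quad b=\frac{X+1}{Mt},
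\]
where $\theta^*(a,b)=1/\theta(1/a,1/b)$ and $X$ is binomial with parameters
$M-1$ and $t$. Taylor's formula near $(1,1)$, and the bound
$\theta^*\le\max\{a,b\}$ elsewhere, give
\[
 \theta^*(a,b)\le\tfrac12(a+b)+C_\theta\big((a-1)^2+(b-1)^2\big).
\]
Let $\eta=1/(Mt(1-t))$. Then $\mathbb E(a+b)\le2+\eta$ and
$\mathbb E[(a-1)^2+(b-1)^2]\le\eta+\eta^2$. Using the last display if
$\eta\le1$, and $\theta^*\le a+b$ otherwise, we obtain
$\mathbb E\,\theta^*\le1+C_\theta\eta$ after enlarging $C_\theta$. Now apply
\eqref{eq:repar} with $v=\sqrt{1+C_\theta\eta}$. It gives
$\W^2\le2M^2(\int_0^1v\dd t)^2$, and
\[
 \int_0^1v\dd t\le1+\int_0^1\min\big\{C_\theta\eta,\sqrt{C_\theta\eta}\big\}\dd t
 \le1+C_\theta'\frac{\log M}M .\qedhere
\]
\end{proof}

\subsection{Dispersion and positivity}
Fix a discrete path $(\rho_\T,m_\T)$ of finite action on the chain, with
associated $\nu_x$ and $j_x$. At the Gauss points define
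\[
 u(t)=\Big(\sum_x\frac{(j_x-\nu_x)^2}{\nu_x}\Big)^{1/2}\ge\sum_x|j_x-\nu_x| .
\]
Taking $f(x)=x/M$ in \eqref{eq:ce} shows that $\int\sum_xj_x\dd\omega=1$. So
\eqref{eq:Achain} becomes
\begin{equation}\label{eq:excess}
 \Ac_\T(\rho_\T,m_\T)\ge2M^2\Big(1+\int u^2\dd\omega\Big).
\end{equation}
Let $U(t_n)=\int_{[0,t_n]}u\dd\omega$. Extend $U$ affinely between the nodes
and by a constant on $[1,\infty)$. By Jensen's inequality,
$\int_0^\infty(U')^2\dd r\le\int u^2\dd\omega$.

For $\xi>0$ consider
\[
 z(t,\xi)=\sum_{x=0}^Me^{\ii\xi x/M}\rho_\T(t,x)\pi(x)
 =\sum_{x=0}^{M-1}\nu_x\,\frac{e^{\ii\xi x/M}+e^{\ii\xi(x+1)/M}}2 .
\]
By \eqref{eq:ce}, $\partial_tz=\ii\xi\sum_xE_xj_x$, where $E_x$ is the average
of $e^{\ii\xi s}$ over $[\frac xM,\frac{x+1}M]$. We have $|E_x|\le1$, and the
trapezoidal rule approximates $E_x$ with error at most $\xi^2/(12M^2)$. Hence,
at the Gauss points,
\begin{equation}\label{eq:defect}
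 |\partial_tz-\ii\xi z|\le\xi u+\xi^3M^{-2},\qquad|\partial_tz|\le\xi(1+u).
\end{equation}
Let $Y=Y_0$ be the collocation solution from Section~\ref{sec:gauss}. For every
complex valued $f\in V_\T$, the exactness of the quadrature for
$\partial_t(f\overline Y)$ gives
\begin{equation}\label{eq:duhamel}
 f(t_n)\overline{Y(t_n,\xi)}-f(0)
 =\int_{[0,t_n]}(\dot f-\ii\xi f)\,\overline{Y(\cdot,\xi)}\dd\omega .
\end{equation}
We abbreviate $\delta_n=\delta([0,t_n])$, with $\delta_0=0$.

\begin{Lemma}[The cost of positivity]\label{lem:key}
There is $C_1\ge1$ such that, for every $n$ with $M^2\delta_n^3\ge C_1$,
\[
 \delta_n\le C_1\big(U(t_n)+\tau_n\big).
\]
For $n=N$ the term $\tau_n$ can be omitted.
\end{Lemma}

\begin{proof}
By \eqref{eq:Y} we have $|Y|\le C$ and $|Y(t_n,\xi)|=1$. So \eqref{eq:defect}
and \eqref{eq:duhamel}, with $f=z(\cdot,\xi)$, give
\[
 |z(t_n,\xi)-Y(t_n,\xi)|\le C\big(\xi U(t_n)+\xi^3M^{-2}\big).
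\]
If $n<N$, let $t^*$ be a Gauss point of $I_n$. All norms on the polynomials of
degree at most $k-1$ are equivalent, so
\[
 |z(t^*,\xi)-z(t_n,\xi)|\le\int_{I_n}|\partial_tz|\dd t
 \le C\int_{I_n}|\partial_tz|\dd\omega\le C\xi\big(\tau_n+U(t_n)\big).
\]
If $n=N$, let $t^*=1$, and omit $\tau_n$ in what follows.

In both cases $\rho_\T(t^*)$ is a probability density. Thus
$z(t^*,\xi)=\mathbb Ee^{\ii\xi X}$ for a real random variable $X$. For
$|\lambda|=1$ we have
\[
 e^{2\ii\xi X}-\lambda^2=(e^{\ii\xi X}-\lambda)^2+2\lambda(e^{\ii\xi X}-\lambda),
 \qquad
 \mathbb E|e^{\ii\xi X}-\lambda|^2=2\operatorname{Re}\big(1-\bar\lambda z(t^*,\xi)\big).
\]
Therefore $|z(t^*,2\xi)-\lambda^2|\le4|z(t^*,\xi)-\lambda|$. Take
$\lambda=Y(t_n,\xi)$, and use the previous two estimates at $\xi$ and at
$2\xi$. This gives
\begin{equation}\label{eq:doubling}
 |Y(t_n,2\xi)-Y(t_n,\xi)^2|\le C\big(\xi U(t_n)+\xi\tau_n+\xi^3M^{-2}\big).
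\end{equation}

The left-hand side is $|e^{\ii\Theta}-1|$, where
$\Theta=\sum_{i\le n}\big(\phi(2\tau_i\xi)-2\phi(\tau_i\xi)\big)$. Choose
$\xi=\kappa/\delta_n$ with $0<\kappa\le1$. Then $\tau_i\xi\le\kappa$ for
$i\le n$, and $\sum_{i\le n}(\tau_i\xi)^p=\kappa^p$. By \eqref{eq:phase},
\[
 \big|\Theta-(2^p-2)\beta\kappa^p\big|\le C\kappa^{p+1}.
\]
For a sufficiently small $\kappa=\kappa(k)$ we obtain
$|e^{\ii\Theta}-1|\ge c$. Multiplying \eqref{eq:doubling} by $\delta_n$ yields
\[
 \delta_n\le C\big(U(t_n)+\tau_n\big)+\frac{C}{M^2\delta_n^3}\,\delta_n .
\]
For large $C_1$ the last term is at most $\delta_n/2$.
\end{proof}

\subsection{The order barriers}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
For a mesh with at most $N$ steps, Jensen's inequality gives
$\sum_i\tau_i^p\ge N^{1-p}$, that is, $\delta([0,1])^2\ge N^{-\alpha}$. If
$C_*$ is large, then $M^2\delta([0,1])^3\ge C_1$. Lemma~\ref{lem:key} at the
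final node shows that every discrete path of finite action satisfies
\[
 \int u^2\dd\omega\ge U(1)^2\ge C_1^{-2}N^{-\alpha}.
\]
By \eqref{eq:excess}, $\W_\T^2\ge2M^2(1+C_1^{-2}N^{-\alpha})$. After enlarging
$C_*$, Lemma~\ref{lem:W} gives $\W^2\le2M^2(1+\frac12C_1^{-2}N^{-\alpha})$. The
claim follows with $c=\frac13C_1^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $M^2\min\{\tau_1,\tau_N\}^3\ge C_1$. Then Lemma~\ref{lem:key} applies to
every $n\ge1$, also after reversing time. Call $n$ \emph{good} if $n=N$ or
$\tau_n\le\delta_n/(2C_1)$. For good $n$ the lemma gives
$\delta_n\le2C_1U(t_n)$. If $n$ is not good, then
$\delta_{n-1}^p\le(1-(2C_1)^{-p})\delta_n^p$, and hence
\begin{equation}\label{eq:bad}
 \tau_n\le\delta_n\le C(\delta_n-\delta_{n-1}).
\end{equation}

Given $r>0$, let $n$ be the first index with $t_n\ge\min\{r,1\}$, and let $n'$
be the first good index with $n'\ge n$. Summing \eqref{eq:bad} over the indices
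$n,\dots,n'-1$ and using $\tau_{n'}\le\delta_{n'}$, we find
\[
 t_{n'}\le r':=r+C\delta_{n'} .
\]
Moreover $\delta([0,r])\le\min\{r,\delta_{n'}\}$. Since $U$ is nondecreasing,
\[
 \frac{\delta([0,r])}r\le\min\Big\{1,\frac{\delta_{n'}}r\Big\}
 \le C\,\frac{\delta_{n'}}{r'}\le C\,\frac{U(r')}{r'}
 \le C\int_r^\infty\frac{U(s)}{s^2}\dd s .
\]
By Hardy's inequality, the operator $f\mapsto\frac1r\int_0^rf$ and its adjoint
$f\mapsto\int_r^\infty f(s)\frac{\mathrm ds}s$ have norm $2$ on
$L^2(0,\infty)$. Applying both to $U'$ gives
\[
 \int_0^\infty\frac{\delta([0,r])^2}{r^2}\dd r\le C\int_0^\infty(U')^2\dd r
 \le C\int u^2\dd\omega .
\]
The reflection $t\mapsto1-t$, $x\mapsto M-x$ gives the same bound for the other
half of $\eps_k(\T)$. By \eqref{eq:excess},
$\W_\T^2\ge2M^2(1+c\,\eps_k(\T))$. Lemma~\ref{lem:W} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
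Write $Y(1,\xi)=e^{\ii\Psi(\xi)}$ with
$\Psi(\xi)=\sum_i(\tau_i\xi+\phi(\tau_i\xi))$. Then $\Psi(0)=0$, and
$|\Psi|\le kN\pi$ by \eqref{eq:phase}. The function
$f=\partial_\xi Y(\cdot,\xi)$ satisfies $f(0)=0$, and
$\dot f-\ii\xi f=\ii Y$ at the Gauss points. So \eqref{eq:duhamel} gives
\[
 \Psi'(\xi)=\int|Y(\cdot,\xi)|^2\dd\omega .
\]
Let $\xi$ be the smallest positive solution of $\xi-\Psi(\xi)=\pi$. It does not
depend on $M$, and it satisfies $\xi\le\pi(kN+1)$ and $\Psi'(\xi)\le1$. Since
$z(0,\xi)=1$ and $z(1,\xi)=e^{\ii\xi}$, the relations \eqref{eq:duhamel} and
\eqref{eq:defect} and the Cauchy--Schwarz inequality yield
\[
 2=\big|z(1,\xi)\overline{Y(1,\xi)}-1\big|
 \le\xi\Big(\int u^2\dd\omega\Big)^{1/2}+\xi^3M^{-2}.
\]
Combine this with \eqref{eq:excess} and Lemma~\ref{lem:W}, and let
$M\to\infty$.
\end{proof}

\end{document}
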